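\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\QBSF}{\mathsf{QBSF}}
\newcommand{\UNIQ}{\mathsf{QBSF}^{\mathrm{uniq}}}
\newcommand{\NEXP}{\mathbf{NEXP}}
\newcommand{\AEXPP}{\mathbf{AEXP}(\mathrm{poly})}
\newcommand{\SigE}[1]{\Sigma^{\mathrm{E}}_{#1}}
\newcommand{\PiE}[1]{\Pi^{\mathrm{E}}_{#1}}
\newcommand{\SigP}[1]{\Sigma^{\mathrm{P}}_{#1}}
\newcommand{\PiP}[1]{\Pi^{\mathrm{P}}_{#1}}
\newcommand{\logred}{\leq^{\log}_{\mathrm{m}}}

\title{A Direct Completeness Proof for Second-order QBF\\ in the Exponential Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
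Quantification over Boolean functions gives complete problems for the exponential hierarchy. L\"uck proved a sharp form of this fact. For $k\geq1$, the $k$-th level is captured under logspace reductions by $k$ alternating function quantifiers, one block of propositional quantifiers dual to the last of them, and a matrix in either conjunctive or disjunctive normal form. With no bound on $k$ the class is $\AEXPP$. In this work the full theorem is derived from a single encoding of alternating machines, consisting of four kinds of clauses. It needs no oracle characterization, no formulas for arithmetic and no Skolemization. The same encoding covers formulas in which every function has a fixed argument tuple, in both normal forms and with at most three propositional blocks.
\end{abstract}

\section{Introduction}

Quantified Boolean formulas with $k$ quantifier blocks are the standard complete problems for the $k$-th level of the polynomial hierarchy \cite{Stockmeyer,Wrathall}. One exponential higher, the same role is played by formulas that quantify over Boolean functions. On the first level, $\NEXP$, such problems appear as oracle-3-satisfiability \cite{BFL} and as Dependency QBF \cite{PRA}. Lohrey obtained complete problems of this kind for all levels \cite{Lohrey}, and Chistikov et al.\ went on to functions of higher order \cite{CHHM}.

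L\"uck \cite{Lueck} calls the logic QBSF and shows that very little of it is needed for hardness: one function per alternation, one block of propositional quantifiers, and a matrix in CNF or in DNF. His proof has three stages. Theorems of Baier and Wagner \cite{BW} and of Hannula et al.\ \cite{HKVV}, which build on Orponen \cite{Orponen}, replace the exponential time machine by a polynomial time machine with quantified oracles. That second machine is encoded as a formula. Finally an assignment tree, stored in a quantified function, supplies the missing normal form. For formulas with fixed argument tuples he develops a separate simulation with one tableau per alternation.

Later work has reorganized parts of this argument. Mansutti \cite{Mansutti} gives a self-contained passage from alternating machines to prenex machine problems, from which tiling problems follow. There each quantified word describes a piece of a computation, and a second machine checks that it is legal. For $\NEXP$, Chen et al.\ \cite{Chen} give short proofs in which a circuit describes the constraints on a coloring or a tableau, and Tseitin's transformation yields a DNF. Hannula et al.\ \cite{HKLV16} obtain fixed argument tuples by splitting functions into copies, which increases the number of function quantifiers. The same authors classify Horn and Krom matrices for blocks of functions \cite{HKLV21}.

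\paragraph{Contribution.}
We prove L\"uck's completeness theorem (Theorem~\ref{thm:main}) by writing the transition table of the given machine directly as clauses. Two decisions keep the proof short.

First, the alternating functions hold only the \emph{choices} of the machine. Every function is a legal sequence of choices, so nothing has to be checked about the moves of the universal player. There is a single tableau, kept in the last existential function.

Second, relations between addresses, such as $t'=t+1$, are never tested by a subformula. They are built into the \emph{arguments} of the function. The tableau conditions therefore remain clauses, and no gate variables arise that would have to be Skolemized. This gives at once the case that costs most in \cite{Lueck}, a CNF under universal propositional quantifiers.

The remaining cases follow from negation and one propositional identity. The same identity gives L\"uck's theorem on fixed argument tuples (Theorem~\ref{thm:uniq}), including the CNF case that is left open in \cite{Lueck}.

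The individual devices are old, and only their arrangement is claimed here. Quantified choice sequences are familiar from the polynomial hierarchy \cite{CKS,Wrathall} and are also used in \cite[Lemma 7]{Lueck}. The clauses are Cook's tableau \cite{Cook} in the implicational form known from Datalog lower bounds \cite{DEGV}. Counting by argument patterns is folklore for function-free first-order clauses, cf.\ \cite{Lewis,Plaisted}. Selector variables are common in QBF encodings, and sharing one occurrence of a predicate through quantified arguments is the trick behind the $\mathbf{PSPACE}$-hardness of QBF \cite{Stockmeyer}.

\section{Preliminaries}

We use alternating Turing machines (ATMs) \cite{CKS} with two halting states $q_{\mathrm{acc}}$ and $q_{\mathrm{rej}}$. Every other state, including the initial one, has type $\exists$ or $\forall$. A \emph{phase} of a computation path is a maximal stretch of configurations of the same type. Bounds on time and on the number of phases apply to all paths, and exponential time means $2^{|x|^{O(1)}}$ on input $x$. The \emph{dual} of a machine swaps the two types and the two halting states. It decides the complement.

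For $k\geq1$ let $\SigE{k}:=\NEXP^{\SigP{k-1}}$, where $\SigP{0}=\mathbf{P}$, and let $\PiE{k}$ consist of the complements of these languages. The class $\AEXPP$ contains the languages of exponential time ATMs that start existentially and have polynomially many phases. Logspace many-one reducibility is written $\logred$.

Apart from routine normalizations of Turing machines, we quote only one result \cite{CKS}: for $j\geq1$, the class $\SigP{j}$ (resp.\ $\PiP{j}$) consists of the languages of polynomial time ATMs with at most $j$ phases that start existentially (resp.\ universally). It serves only to prove the following well-known lemma, which is often taken as the definition of the hierarchy.

\begin{lemma}\label{lem:atm}
For $k\geq1$, the class $\SigE{k}$ (resp.\ $\PiE{k}$) consists of the languages of exponential time ATMs with at most $k$ phases that start existentially (resp.\ universally).
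\end{lemma}
\begin{proof}
By duality it suffices to treat $\SigE{k}$, and since $\NEXP^{\mathbf P}=\NEXP$ we may assume $k\geq2$.

Given a $\NEXP$ machine with an oracle in $\SigP{k-1}$, let $A$ be an ATM for the oracle as above. Guess an accepting run together with the oracle answers. For each positive answer also guess a path through the first phase of $A$ on that query. Then choose a query universally. If its answer was positive, resume $A$, and otherwise run the dual of $A$. This takes exponential time and at most $k$ phases.

Conversely, let an ATM with $k$ phases have the exponential time bound $T$. Simulate its first phase nondeterministically. Unless it has halted, ask whether the configuration reached leads to acceptance within $T$ steps and $k-1$ phases. With $T$ written in unary this is a $\PiP{k-1}$ question, so a $\SigP{k-1}$ oracle can answer it.
\end{proof}

\section{Second-order QBF and alternating machines}

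\begin{definition}[\cite{Lueck}]
\emph{Formulas} are built from $0$ and $1$ by Boolean connectives, applications $f(\varphi_1,\dots,\varphi_m)$ of function variables of arity $m\geq0$, and quantifiers $\exists f$ and $\forall f$ ranging over all maps $\{0,1\}^m\to\{0,1\}$. Variables of arity $0$ are \emph{propositions}. The set of true closed formulas is $\QBSF$.

A formula is \emph{in CNF} (resp.\ \emph{DNF}) if it is prenex, all arguments of functions are propositions, and its matrix is a conjunction of disjunctions (resp.\ a disjunction of conjunctions) of literals.
\end{definition}

\begin{lemma}\label{lem:upper}
$\QBSF\in\AEXPP$.
\end{lemma}
\begin{proof}
Given a closed formula $\varphi$, delete vacuous quantifiers and read $\forall f$ as $\neg\exists f\neg$. Every truth table now has at most $2^{|\varphi|}$ entries. We verify recursively that a subformula has a value $b$, starting with $\varphi$ and $b=1$.

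For $\exists f\,\psi$, choose a table for $f$, existentially if $b=1$ and universally if $b=0$, and continue with $\psi$. Any other subformula applies a known Boolean function to $m\geq0$ subformulas. Guess their values and reject unless they yield $b$. Then accept if $m=0$, and otherwise verify a universally chosen guess. The recursion has depth $O(|\varphi|)$, and each call takes exponential time and adds at most two phases.
\end{proof}

All lower bounds in this paper come from the next theorem.

\begin{theorem}[Clause encoding]\label{thm:enc}
Let $M$ be an exponential time ATM with at most $k$ phases, where $k\geq1$ is a constant or a polynomial in the input length. Let $Q_1,\dots,Q_k$ be alternating quantifiers that start with the type of the initial state, and suppose $Q_k=\exists$. From an input $x$ one can compute in logarithmic space a closed formula
\[
Q_1f_1\,\dots\,Q_kf_k\;\forall\vec z\;H
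\]
in CNF, with all $f_i$ of the same arity, that is true if and only if $M$ accepts $x$.
\end{theorem}
\begin{proof}
As usual we may assume that $M$ has one tape with cells $0,1,\dots$, never leaves it, and has two possibly equal transitions $\delta(q,a,0)$ and $\delta(q,a,1)$ for each non-halting state $q$ and symbol $a$. A transition is a triple $(q',a',d)$ with $d=\pm1$. These normalizations add no phases, because auxiliary states inherit the type of the state they simulate.

Given $x$, enlarge the finite control in two ways. The machine starts in a state $q_0$ on cell $0$ of a blank tape, and begins its first phase by writing $x$ and returning. Also, each non-halting state records the number $i\leq k$ of the current phase. (Transitions that would exceed $k$ are never used and may reject.) There are now $O(|x|+k)$ states, and the transition table is computable in logarithmic space. All paths have fewer than $N=2^n$ steps, where $n\geq1$ is a polynomial in $|x|$. We identify numbers below $N$ with strings of $n$ bits.

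\medskip\noindent\emph{Choices.}
Any functions $c_1,\dots,c_k\colon\{0,1\}^n\to\{0,1\}$ determine a \emph{run}: if the machine is in phase $i$ at time $t$, it takes transition number $c_i(t)$. We claim that
\begin{equation}\label{eq:choice}
M\text{ accepts }x\iff Q_1c_1\dots Q_kc_k:\ \text{the run ends in }q_{\mathrm{acc}}.\tag{$*$}
\end{equation}
For $0\leq i\leq k$ let $C_i$ be the first configuration of the run that is halting or has a phase number greater than $i$. The run up to $C_i$ depends only on $c_1,\dots,c_i$. Fix $c_1,\dots,c_{i-1}$. If $C_{i-1}$ is halting, then $C_i=C_{i-1}$. Otherwise, as $c_i$ varies, the run follows every path from $C_{i-1}$ through phase $i$, because different steps read different values of $c_i$. All states of this phase have type $Q_i$. In both cases $C_{i-1}$ leads to acceptance if and only if $Q_ic_i$: $C_i$ leads to acceptance. Since $C_0$ is initial and $C_k$ is halting, \eqref{eq:choice} follows.

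\medskip\noindent\emph{Clauses.}
Name the states, the tape symbols and one extra label $\star$ by distinct bit strings of a common length $r$. Give every $f_i$ the arity $r+2n$, and write
\[
c_i(t):=f_i(\star,t,0^n),\qquad e[t,p]:=f_k(e,t,p)\quad\text{for a state or symbol }e.
\]
With $\Box$ denoting the blank, consider the conditions
\begin{align}
&q_0[0,0]\quad\text{and}\quad\Box[0,p],\label{eq:start}\\
&q[t,p]\land a[t,p]\land(c_i(t)=b)\;\to\;q'[t+1,p+d]\land a'[t+1,p],\label{eq:step}\\
&q[t,p]\land a[t,p']\;\to\;a[t+1,p']\qquad\text{for }p'\neq p,\label{eq:frame}\\
&\neg q_{\mathrm{rej}}[t,p].\label{eq:norej}
\end{align}
Here $q$ is any non-halting state, $i$ is its phase number, $a$ is any symbol, $b\in\{0,1\}$ and $\delta(q,a,b)=(q',a',d)$. Each condition is imposed whenever all numbers in it lie in $\{0,\dots,N-1\}$. The expression $c_i(t)=b$ is a literal, so \eqref{eq:step} is a pair of clauses.

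Fix $c_1,\dots,c_k$. The \emph{facts} of the run are the following atoms, for all times $t$ up to and including the halting time: $q[t,p]$ if the state is $q$ and the head is on $p$, and $a[t,p]$ if cell $p$ contains $a$. Making exactly the facts true satisfies \eqref{eq:start}--\eqref{eq:frame}. Conversely, every solution of \eqref{eq:start}--\eqref{eq:frame} makes all facts true, by induction on $t$. Indeed, \eqref{eq:start} gives the facts at time $0$, condition \eqref{eq:step} gives the next state and the symbol just written, and \eqref{eq:frame} gives all other cells. As \eqref{eq:norej} only forbids atoms, the values $e[t,p]$ can be chosen to satisfy \eqref{eq:start}--\eqref{eq:norej} if and only if no $q_{\mathrm{rej}}[t,p]$ is a fact, that is, if and only if the run accepts.

For $i<k$ the conditions depend on $f_i$ only through $c_i$. The quantifier $\exists f_k$ chooses $c_k$ and, independently, all values $e[t,p]$. So by \eqref{eq:choice},
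\[
M\text{ accepts }x\iff Q_1f_1\dots Q_kf_k:\ \text{\eqref{eq:start}--\eqref{eq:norej} hold}.
\]

\medskip\noindent\emph{Patterns.}
There are exponentially many clauses, but they are the instances of polynomially many patterns. Let $\vec u,\vec v,\vec w$ be disjoint tuples of $n$ propositions. The pairs $(t,t+1)$ are exactly the values of the $n$ patterns
\[
(u_1\dots u_{j-1}\,0\,1^{n-j},\;\;u_1\dots u_{j-1}\,1\,0^{n-j}),\qquad1\leq j\leq n.
\]
The same patterns in $\vec v$ give the pairs $(p,p+1)$ and, with the components swapped, the pairs $(p,p-1)$. The pairs $(p,p')$ with $p\neq p'$ are exactly the values of the $2n$ patterns obtained from $(\vec v,\vec w)$ by replacing $v_j$ and $w_j$ with opposite constants, for one index $j$.

Substitute these patterns into \eqref{eq:step} and \eqref{eq:frame} in all combinations, and put $t=\vec u$ and $p=\vec v$ in \eqref{eq:start} and \eqref{eq:norej}. This gives $O(n^2)$ clauses for each triple $(q,a,b)$. Their conjunction, under $\forall\vec u\,\forall\vec v\,\forall\vec w$, says exactly that \eqref{eq:start}--\eqref{eq:norej} hold.

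It remains to remove the constants from the arguments. Replace $0$ and $1$ by new universal propositions $z_0$ and $z_1$, and add the literals $z_0$ and $\neg z_1$ to every clause. Then only the assignment $z_0=0$, $z_1=1$ matters. The result is $H$. It is printed by a fixed number of nested loops over transitions and bit positions, hence in logarithmic space.
\end{proof}

\section{Fragments with one propositional block}

We keep the notation of \cite{Lueck} for quantifier prefixes.

\begin{definition}
Let $P,R\in\{\Sigma,\Pi\}$. The problem $\QBSF(P^k_kR^\omega_\ell)$ is $\QBSF$ restricted to prenex formulas with at most $k$ function quantifiers, followed by any number of propositional quantifiers in at most $\ell$ blocks. The first part starts with $\exists$ if $P=\Sigma$ and with $\forall$ if $P=\Pi$, and $R$ describes the second part in the same way. The value $k=\omega$ removes the bound.
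\end{definition}

One propositional identity converts between the normal forms.

\begin{lemma}[Selection]\label{lem:select}
A conjunction of DNF matrices is equivalent to a formula $\forall\vec s\,D$ in DNF. A disjunction of CNF matrices is equivalent to a formula $\exists\vec s\,C$ in CNF. Both are computable in logarithmic space, and the only new atoms are the propositions $\vec s$.
\end{lemma}
\begin{proof}
Repeat a matrix until their number is a power of two, and call them $\alpha_0,\dots,\alpha_{2^m-1}$. For a tuple $\vec s$ of $m$ new propositions,
\[
\bigwedge_j\alpha_j\;\equiv\;\forall\vec s\,\bigvee_j\bigl((\vec s=j)\land\alpha_j\bigr).
\]
Here $\vec s=j$ is a conjunction of literals, which we add to each disjunct of $\alpha_j$. The second statement follows by negation.
\end{proof}

\begin{theorem}[{L\"uck \cite[Corollary 19 and Theorem 22]{Lueck}}]\label{thm:main}
Let $k\geq1$. Each problem below is $\logred$-complete for the class in its row, and remains so when restricted to CNF and when restricted to DNF.
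\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|cc}
 & k\text{ odd} & k\text{ even}\\ \hline
\SigE{k} & \QBSF(\Sigma^k_k\Pi^\omega_1) & \QBSF(\Sigma^k_k\Sigma^\omega_1)\\
\PiE{k} & \QBSF(\Pi^k_k\Sigma^\omega_1) & \QBSF(\Pi^k_k\Pi^\omega_1)\\ \hline
\AEXPP & \multicolumn{2}{c}{\QBSF(\Sigma^\omega_\omega\Pi^\omega_1),\quad\QBSF(\Sigma^\omega_\omega\Sigma^\omega_1),\quad\QBSF}
\end{array}
\]
\end{theorem}
\begin{proof}
For membership in the first two rows, choose the truth tables of the occurring functions in at most $k$ phases, evaluate the propositional part by exhaustive search, and apply Lemma~\ref{lem:atm}. For the last row use Lemma~\ref{lem:upper}.

For hardness in the first two rows, take a machine with at most $k$ phases from Lemma~\ref{lem:atm}, and let $Q_1,\dots,Q_k$ be the types of the phases. The table asks for a propositional block of the type dual to $Q_k$. If $Q_k=\exists$, then Theorem~\ref{thm:enc} is the required reduction to CNF. Each clause is a DNF, so Lemma~\ref{lem:select} turns $\forall\vec z\,H$ into $\forall\vec z\,\forall\vec s\,D$, which is the reduction to DNF. If $Q_k=\forall$, construct both formulas for the dual machine and negate them. This dualizes all quantifiers and exchanges CNF with DNF.

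A language in $\AEXPP$ has a machine that starts existentially and has at most $g$ phases, for a polynomial $g\geq1$. The same argument with $k=2g+1$ and with $k=2g$ gives the two fragments in the last row, and hence also $\QBSF$.
\end{proof}

\section{Fragments with fixed arguments}

The Skolem function of a proposition is always applied to the same variables. This motivates the following restriction.

\begin{definition}[\cite{Lueck}]
$\UNIQ(P^k_kR^\omega_\ell)$ consists of those formulas of $\QBSF(P^k_kR^\omega_\ell)$ in which any two occurrences of a function variable have identical arguments.
\end{definition}

L\"uck proves the DNF case of the next theorem by simulating the machine anew with a single oracle query. Here it suffices to apply Lemma~\ref{lem:select} twice more.

\begin{theorem}\label{thm:uniq}
For $k\geq1$, the problems
\[
\UNIQ(\Sigma^k_k\Sigma^\omega_4),\qquad\UNIQ(\Pi^k_k\Sigma^\omega_4),\qquad\UNIQ(\Sigma^\omega_\omega\Sigma^\omega_4)
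\]
are $\logred$-complete for $\SigE{k}$, $\PiE{k}$ and $\AEXPP$, respectively, both in CNF and in DNF. The following propositional blocks already suffice for hardness.
\[
\begin{array}{c|cc}
\text{last function quantifier} & \text{CNF} & \text{DNF}\\ \hline
\exists & \forall\exists & \forall\exists\forall\\
\forall & \exists\forall\exists & \exists\forall
\end{array}
\]
\end{theorem}
\begin{proof}
Membership is shown as before. For hardness let first $Q_k=\exists$. The DNF in the proof of Theorem~\ref{thm:main} has the form $D=\bigvee_j(\sigma_j\land\lambda_j)$, where $\sigma_j$ is a conjunction of literals over $\vec s$ and $\lambda_j$ is a single literal of $H$. Let $\vec y$ be a new tuple of propositions whose length is the common arity of the $f_i$. If $\lambda_j$ is $f_i(\vec a)$ or $\neg f_i(\vec a)$, let $\lambda'_j$ be
\[
(\vec y=\vec a)\land f_i(\vec y)\qquad\text{resp.}\qquad(\vec y=\vec a)\land\neg f_i(\vec y).
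\]
If $\lambda_j$ is propositional, let $\lambda'_j:=\lambda_j$. In each case $\lambda_j\equiv\exists\vec y\,\lambda'_j$. Since $\exists$ commutes with disjunction,
\[
D\;\equiv\;\exists\vec y\,\bigvee_j(\sigma_j\land\lambda'_j).
\]
Now every $f_i$ occurs only as $f_i(\vec y)$. Each disjunct is a CNF, because $\vec y=\vec a$ is a conjunction of clauses with two literals. Lemma~\ref{lem:select} thus yields a CNF with propositional blocks $\forall\exists$, and one more application yields a DNF with blocks $\forall\exists\forall$. All steps work in logarithmic space.

If $Q_k=\forall$, negate the two formulas for the dual machine. Vacuous quantifiers extend each of the four prefixes to $\exists\forall\exists\forall$.
\end{proof}

The problem $\mathsf{DQBF}$ concerns formulas $\forall\vec x\,\exists e_1(\vec x_1)\dots\exists e_m(\vec x_m)\,G$, where $\vec x_i\subseteq\vec x$ and $G$ is any quantifier-free propositional formula. It asks whether each $e_i$ can be replaced by a function of $\vec x_i$ so that $G$ becomes a tautology.

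\begin{corollary}[\cite{PRA}]
$\mathsf{DQBF}$ is $\logred$-complete for $\NEXP$.
\end{corollary}
\begin{proof}
For membership, guess the functions and try all assignments. For hardness, the last proof with $k=1$ produces formulas $\exists f\,\forall\vec x\,\exists\vec e\;C(\vec x,\vec e,f(\vec y))$, where $\vec y$ is part of $\vec e$. Such a formula is true if and only if
\[
\forall\vec x\,\forall\vec w\;\exists\vec e(\vec x)\,\exists b(\vec w)\;\bigl(\vec w=\vec y\to C(\vec x,\vec e,b)\bigr)
\]
is true, where $\vec w$ and $b$ are new and the function chosen for $b$ is $f$.
\end{proof}

\section{Conclusion}

One set of clauses accounts for all completeness results of \cite{Lueck}. It does not matter to the construction whether the number of phases is constant or polynomial, since the phase number is simply part of the state.

The proof also shows why neither normal form lowers the complexity in Theorem~\ref{thm:main}. Behind an existential function, universal propositions expand a short CNF into the exponentially many clauses of a tableau. The same block can then select one of the clauses, and that gives a DNF. Fixed argument tuples cost one further block, which selects a literal and names its arguments, and the opposite normal form costs a third. We have not determined whether these numbers of blocks are optimal when only one function per alternation is allowed.

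\end{document}
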